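# The Oracle Complexity of Classification with Generalized Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized classification metrics are commonly optimized by solving a sequence of weighted classification problems. We determine, metric by metric, how many such problems must be solved. For every Lipschitz function of the multioutput confusion tensor, one geometric parameter gives the answer, up to factors polynomial in the dimension and polylogarithmic in the accuracy. For smooth metrics the answer is governed by the number $r$ of directions in which the level sets violate quasi-concavity. If $r=0$, then $O(\log(1/\epsilon))$ weighted classifiers give regret $\epsilon$. Otherwise $\Omega(\epsilon^{-r/2})$ are necessary, and under a condition that holds generically this many suffice. In particular, Macro-$F_1$ and mean intersection over union with $K\ge3$ classes have complexity $\Theta(\epsilon^{-(K-1)/2})$. Micro-averaging leaves the complexity unchanged, while macro-averaging any non-concave metric makes it exponential in the number of outputs.

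## 1 Introduction

Weighted classification is the basic tool for optimizing a function of the confusion matrix. One chooses a loss matrix, trains a classifier, inspects its confusions, and revises the loss. This loop converges quickly for concave metrics and for fractional-linear metrics [8, 10, 13].

Wang, Li, Yan and Koyejo [18] ask when an arbitrary metric can be optimized by weighted classifiers. They study the convex set of feasible confusion tensors and represent its optimal points through weighted losses and their mixtures. These representations depend on the unknown optimum, and their algorithm for finding the weights covers fractional-linear metrics. This leaves the quantitative question: *given a metric, how many weighted classifiers must be trained to optimize it?* To our knowledge, the answer was unknown even for Macro-$F_1$.

The question is especially relevant with many outputs. A macro-averaged metric can be optimized one output at a time when the classifier is unrestricted [18, Proposition 2]. As that paper observes, practical models often tie the outputs together. We therefore allow an arbitrary hypothesis class, accessed through a weighted learner.

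**Main contributions:**

1. We characterize the number of weighted classifiers needed for every Lipschitz metric. A single deterministic algorithm is near-optimal for all of them, even among randomized algorithms (Theorem 1).
2. For generic smooth metrics that are not quasi-concave, we determine this number up to a constant factor from the Hessian of the metric. Among all smooth metrics, logarithmically many classifiers suffice exactly for the quasi-concave ones (Theorem 2).
3. We determine the effect of micro- and macro-averaging (Theorem 3), and obtain tight rates for Macro-$F_1$, mean intersection over union (IoU), and macro-averaged F-measures (Theorems 4 and 5).

### 1.1 Related Work

Parambath et al. [13] reduce F-measures to cost-sensitive classification. Narasimhan et al. [8] give Frank–Wolfe and bisection methods for concave and fractional-linear multiclass metrics. For more general metrics they use a brute-force search over loss matrices. The closest work is that of Narasimhan et al. [10], whose linear minimization oracle we adopt. They obtain logarithmic rates for the same two families, using the ellipsoid method in the concave case. Recent online methods also concern these two families [7]. For Macro-$F_1$, [9] gives a local method based on a biconcave reformulation, and we use a reformulation of that kind in Theorem 5. Macro-averages whose outputs are coupled by a budget are studied in [16].

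Several of our tools come from optimization and convex geometry. Basu and Oertel [1] use centerpoints to minimize an unknown convex function over a known nonconvex set, with nearly matching lower bounds for mixed-integer lattices. Algorithm 1 adapts their idea, and our contribution there is its near-optimality for every metric. Our parameter is a fractional, approximate relative of the hiding sets of Kaibel and Weltge [6]. Lemma 1 is a form of the "ellipsoid against hope" argument [12].

Approximating an entire $d$-dimensional convex body takes $\Theta(\epsilon^{-(d-1)/2})$ halfspaces in the worst case (see [4]). For explicitly given quadratic programs, Vavasis [17] obtains an upper bound whose exponent is half the number of eigenvalues of the wrong sign. Theorem 2 concerns the level sets of general smooth functions and an unknown feasible set. It provides a lower bound for each individual function and loses no logarithmic factor.

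## 2 Problem Setup and Notation

There are $M$ outputs with $K$ classes each, and known priors $\pi_{m,i}=\mathbb P(Y_m=i)>0$. A possibly randomized classifier $h$ has confusion tensor $C(h)_{m,i,j}=\mathbb P(Y_m=i,\,h_m(X)=j)$. This tensor lies in the polytope
$$\mathcal T=\Big\{C\ge0:\ \textstyle\sum_jC_{m,i,j}=\pi_{m,i}\ \text{for all } m,i\Big\},\qquad d=\dim\mathcal T=MK(K-1).$$
An *instance* is a distribution with these priors, together with a class $\mathcal H$ whose set of confusions is compact. The convex hull $\mathcal C$ of that set consists of the confusions of mixtures of members of $\mathcal H$.

Every nonempty compact subset of $\mathcal T$ arises from an instance. Take $X=Y$, and realize $C$ by the classifier that predicts $j$ on output $m$ with probability $C_{m,i,j}/\pi_{m,i}$ when $X_m=i$.

**Performance metrics.** A metric is a $\Lambda$-Lipschitz function $\Psi:\mathcal T\to\mathbb R$. The optimal utility is $\mathcal U^*=\max_{\mathcal C}\Psi$, and the regret of $h$ is $\mathcal U^*-\Psi(C(h))$. If $\mathcal H$ contains all classifiers, then $\mathcal U^*$ is the Bayes utility.

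**Definition 1 (Oracle complexity).** Given a loss tensor $L$, the *oracle* returns a minimizer $h\in\mathcal H$ of $\langle L,C(h)\rangle$ and its confusion. A *reduction* chooses loss tensors adaptively from the confusions it has seen, and outputs a mixture of the returned classifiers. We write $Q_\Psi(\epsilon)$ for the least $q$ such that some randomized reduction, making at most $q$ calls, has regret at most $\epsilon$ with probability at least $1/2$, for every instance and every tie-breaking rule.

All our upper bounds are deterministic. We count oracle calls and do not restrict other computation.

**Notation.** We normalize $\langle A,B\rangle=\frac1{2M}\sum A_{m,i,j}B_{m,i,j}$, so that $\mathcal T$ has diameter at most $1$ in the associated norm $\|\cdot\|$. Let $\mathcal V$ be the linear space parallel to $\mathcal T$. Projecting a loss onto $\mathcal V$ does not change its minimizers, so we take $L\in\mathcal V$. Derivatives and interiors are taken relative to the affine hull of $\mathcal T$. We identify a mixture with its confusion.

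## 3 Optimal Reductions to Weighted Classification

This section states the characterizations. Section 4 describes the algorithms, and the proofs are in the Appendix.

### 3.1 Hidden Confusion Tensors

A metric is hard to optimize if good classifiers can be hidden behind bad ones, so that each loss tensor exposes only a few of them.

**Definition 2 (Hiding number).** For $\epsilon>0$, let $\operatorname{hid}_\Psi(\epsilon)$ be the largest integer $n$ for which there are a level $t$, a finite nonempty multiset $G\subseteq\mathcal T$, and a polytope $B\subseteq\mathcal T$ such that

- $\Psi\ge t$ on $G$ and $\Psi<t-\epsilon$ on $B$;
- $B$ meets the convex hull of any collection of more than $|G|/n$ elements of $G$.

The value $n=1$ is always admissible, with $B$ empty. The hiding number depends only on $\Psi$ and $\mathcal T$. It turns out to be essentially the only obstruction.

**Theorem 1 (All Lipschitz metrics).** *There is an absolute constant $c$ such that, for every metric $\Psi$, every $\epsilon>0$ and every $0<\zeta\le\Lambda$,*
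$$Q_\Psi(\epsilon)\ge\tfrac12\operatorname{hid}_\Psi(\epsilon),\qquad Q_\Psi(\epsilon+\zeta)\le c\,d^3\log^2(2\Lambda/\zeta)\,\operatorname{hid}_\Psi(\epsilon).$$

No monotonicity, smoothness or distributional assumption is required.

### 3.2 Smooth Metrics

Call $\Psi$ *smooth* if it is $C^2$ on a neighborhood of $\mathcal T$ and its gradient does not vanish on $\mathcal T$. The gradient condition holds whenever correcting some type of error improves the metric at a positive rate.

**Definition 3 (Index).** Restrict the quadratic form $\nabla^2\Psi(C)$ to the tangent space $\nabla\Psi(C)^\perp$. Let $p(C)$ be its number of positive eigenvalues, and $\bar p(C)$ its number of nonnegative eigenvalues. The *index* of $\Psi$ is $r=\max_{C\in\mathcal T}p(C)$.

**Assumption 1.** For each $C\in\mathcal T$, either $\bar p(C)\le r$ or $p$ is constant on a neighborhood of $C$.

**Theorem 2 (Exact rate for smooth metrics).** *Let $\Psi$ be smooth with index $r$. As $\epsilon\to0$, the following hold with constants depending on $\Psi$ and $\mathcal T$.*

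1. *The index is $0$ if and only if $\Psi$ is quasi-concave on $\mathcal T$. In that case $Q_\Psi(\epsilon)=O(\log(1/\epsilon))$.*
2. *If $r\ge1$, then $Q_\Psi(\epsilon)=\Omega(\epsilon^{-r/2})$.*
3. *If $r\ge1$ and Assumption 1 holds, then $Q_\Psi(\epsilon)=\Theta(\epsilon^{-r/2})$.*

*Assumption 1 holds on an open dense set of smooth metrics in the $C^2$ topology.*

Parts 1 and 2 do not need Assumption 1. They show that no smooth metric has a rate strictly between $\log(1/\epsilon)$ and $\epsilon^{-1/2}$. In binary classification the tangent space is a line, so the assumption is automatic in part 3.

### 3.3 Averaged Multioutput Metrics

Let $\psi$ be a Lipschitz multiclass metric, and write $C_m$ for the confusion matrix of output $m$. Its two averages are
$$\Psi_{\rm micro}(C)=\psi\Big(\frac1M\sum_mC_m\Big),\qquad \Psi_{\rm macro}(C)=\frac1M\sum_m\psi(C_m).$$

**Theorem 3 (The cost of averaging).**

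1. *$Q_{\Psi_{\rm micro}}(\epsilon)=Q_\psi(\epsilon)$, where $\psi$ is taken with the averaged priors.*
2. *Let all outputs have the same priors. If $\psi$ is concave on the matrices with these priors, then $Q_{\Psi_{\rm macro}}(\epsilon)=O(MK^2\log(1/\epsilon))$. Otherwise there is $\epsilon_0>0$, independent of $M$, such that*
$$Q_{\Psi_{\rm macro}}(\epsilon_0)\ge\frac{e^{M/8}}{2(M+1)}.$$

Thus coupling the outputs can make the decomposition in [18] fail at an exponential cost, for every non-concave $\psi$. Part 2 is a quantitative counterpart of the rigidity of additively separable quasi-concave functions [3].

### 3.4 Sums of Fractional-Linear Metrics

For a single output, let $q_i=\sum_jC_{j,i}$. We consider
$$\text{Macro-}F_1=\frac1K\sum_i\frac{2C_{i,i}}{\pi_i+q_i},\qquad \text{mean IoU}=\frac1K\sum_i\frac{C_{i,i}}{\pi_i+q_i-C_{i,i}},\qquad \text{Micro-}F_1=\frac{2\sum_{i\ge2}C_{i,i}}{2-\pi_1-q_1}.$$

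**Theorem 4 (Standard metrics).** *For fixed $K$, $M$ and positive priors, the rates in Table 1 hold.*

**Table 1.** Number of weighted classifiers needed for regret $\epsilon$.

| $\psi$ | One output, or micro-averaged | Macro-averaged, $M\ge2$ |
|---|---|---|
| Linear (ordinal, weighted accuracy) | $1$ | $1$ |
| Min-max, $\min_i C_{i,i}/\pi_i$ | $O(\log(1/\epsilon))$ | $O(\log(1/\epsilon))$ |
| Micro-$F_1$ (binary $F_1$ if $K=2$) | $O(\log(1/\epsilon))$ | $\Theta(\epsilon^{-(M-1)/2})$ |
| Macro-$F_1$ or mean IoU, $K\ge3$ | $\Theta(\epsilon^{-(K-1)/2})$ | $\Theta(\epsilon^{-M(K-1)/2})$ |

The constant and logarithmic entries were known [8, 10, 18], and the three $\Theta$ entries are new. For Macro-$F_1$ we can also make the dependence on $K$ explicit.

**Theorem 5 (Macro-$F_1$, uniformly in $K$).** *There are absolute constants $c_1,c_2>0$ such that, for one output, $K\ge3$ balanced classes and $0<\epsilon\le1/2$,*
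$$(c_1/\epsilon)^{(K-1)/2}\le Q_{\text{Macro-}F_1}(\epsilon)\le(c_2/\epsilon)^{(K-1)/2}\log(1/\epsilon).$$

## 4 Algorithms for Generalized Metrics

### 4.1 A Centerpoint Method

The basic subroutine is a cutting-plane search over loss tensors.

**Lemma 1 (Search over losses).** *Let $0<\eta\le1$. There is an adaptive rule for choosing $L_1,L_2,\ldots\in\mathcal V$ with the following property. Suppose each $L_j$ is answered by a vector $y_j\in\mathcal V$ with $\|y_j\|\le2$ and $\langle L_j,y_j\rangle\le0$. Then, within $\lceil3d\ln(4/\eta)\rceil$ rounds, some convex combination of the $y_j$ has norm at most $\eta$.*

**Proposition 1 (Quasi-concave functions).** *Let $\chi$ be continuous and quasi-concave on $\mathcal T$, and let $0<\eta\le1$. With $\lceil3d\ln(4/\eta)\rceil$ calls, one can find a mixture within distance $\eta$ of a point $w\in\mathcal T$ with $\chi(w)\ge\max_{\mathcal C}\chi$.*

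For a general metric, we test a nearly good tensor whose infeasibility would rule out many other candidates.

**Lemma 2 (Deep points).** *Let $G\subseteq\mathcal T$ be finite and nonempty, with $\Psi\ge t$ on $G$. There is $z\in\mathcal T$ with $\Psi(z)\ge t-\epsilon$ such that every closed halfspace containing $z$ contains at least $|G|/\big((d+1)(\operatorname{hid}_\Psi(\epsilon)+1)\big)$ points of $G$.*

**Algorithm 1 (Centerpoint method).** Set $\eta=\zeta/(3\Lambda)$, and let $\mathcal N\subseteq\mathcal T$ be an $\eta$-net of size at most $(3/\eta)^d$. Repeat the following until $\mathcal N$ is empty.

1. Let $t$ be a median of $\Psi$ on $\mathcal N$. Apply Lemma 2 to $G=\{w\in\mathcal N:\Psi(w)\ge t\}$ to obtain $z$.
2. Run Lemma 1. Send each $L_j$ to the oracle, receive $C_j$, and answer $y_j=C_j-z-\eta L_j/\|L_j\|$, where $0/0=0$.
3. If some $\langle L_j,y_j\rangle>0$, end the run and delete every $w\in\mathcal N$ with $\langle L_j,w\rangle\le\langle L_j,z\rangle$.
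4. Otherwise the run gives a mixture within $2\eta$ of $z$. Record it, and delete every $w\in\mathcal N$ with $\Psi(w)\le t$.

Output the best recorded mixture.

### 4.2 A Multiscale Method for Smooth Metrics

The sharp rate in Theorem 2 needs two further steps. First, a partial Legendre transform describes each superlevel set, locally, by a family of concave functions with at most $r$ parameters (Lemma 4). A parameter grid of spacing $\sqrt\epsilon$ then gives $O(\epsilon^{-r/2})$ concave problems.

Solving these separately would cost a factor $\log(1/\epsilon)$. The second step refines the grid dyadically and keeps a convex set of good loss tensors at each grid point. Neighboring sets have comparable shapes, however thin they are. As a result, each new grid point needs only a constant number of calls (Lemma 5).

### 4.3 Consistency

On the empirical distribution, the priors are known and the oracle is weighted empirical risk minimization. Suppose $\Psi$ is $\Lambda$-Lipschitz on a set containing both the empirical and the population confusions. Comparing these at the output and at the population optimum shows that empirical regret $\epsilon$ implies population regret at most
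$$\epsilon+2\Lambda\sup_{h\in\mathcal H}\|\widehat C(h)-C(h)\|.$$
Each upper bound above therefore gives a learner that is consistent for $\mathcal U^*$ whenever confusions converge uniformly over $\mathcal H$.

## 5 Conclusion

The number of weighted classifiers needed to optimize a metric is determined by its hiding number. For generic smooth metrics that are not quasi-concave, the curvature of the level sets gives the exact rate.

The upper bounds hold for every hypothesis class, including the class of all classifiers. The lower bounds are worst-case over classes and concern reductions that output mixtures. We do not claim them for the unrestricted class, or for methods that recombine predictions to leave the convex hull of $\mathcal H$. We also do not know whether Assumption 1 can be removed from Theorem 2(3).

## Appendix A: Proofs for General Metrics

We use the following classical facts in dimension $d$.

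- **(F1)** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [5].
- **(F2)** Every finite nonempty set $G$ has a *centerpoint* in its convex hull. Every closed halfspace containing this point contains at least $|G|/(d+1)$ points of $G$ [14].
- **(F3)** A convex body $P$ with centroid $0$ satisfies $-P\subseteq dP$ [15].
- **(F4)** A $C^2$ function with nonvanishing gradient on an open convex set is quasi-concave if and only if its Hessian is everywhere negative semidefinite on the orthogonal complement of its gradient [2, 11].

### A.1 Proofs of Lemma 1 and Proposition 1

Let $D_0$ be the unit ball of $\mathcal V$. Take $L_j$ to be the centroid of $D_{j-1}$, and put $D_j=\{L\in D_{j-1}:\langle L,y_j\rangle\ge0\}$. Stop as soon as the conclusion of the lemma holds.

Suppose it fails after $j$ rounds. By separation, some unit vector $L^*$ has $\langle L^*,y_i\rangle>\eta$ for all $i\le j$. Then $D_j$ contains the ball of radius $\eta/4$ about $L^*/2$. Also $y_i\ne0$ and $D_i\subseteq\{L:\langle L-L_i,y_i\rangle\ge0\}$. By (F1), $(\eta/4)^d\le(1-1/e)^j$, so $j<3d\ln(4/\eta)$. This proves Lemma 1.

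For Proposition 1, let $C_j$ be the oracle's reply to $L_j$. Let $w_j$ maximize $\chi$ on $\{w\in\mathcal T:\langle L_j,w\rangle\ge\langle L_j,C_j\rangle\}$. This set contains $\mathcal C$, so $\chi(w_j)\ge\max_{\mathcal C}\chi$. Answering $y_j=C_j-w_j$ gives convex weights with $\|\sum\lambda_jC_j-\sum\lambda_jw_j\|\le\eta$. By quasi-concavity, $w=\sum\lambda_jw_j$ is as required. ∎

### A.2 Proof of Lemma 2

We first check that the hiding number is finite. Cover $\mathcal T$ by $n_0$ convex subsets of diameter at most $\epsilon/\Lambda$. In Definition 2, one of them contains at least $|G|/n_0$ elements of $G$. Their convex hull has utility at least $t-\epsilon$, so it misses $B$. Hence $n\le n_0$.

Now put $n=\operatorname{hid}_\Psi(\epsilon)+1$. Choose a centerpoint of each subset of $G$ with more than $|G|/n$ elements, and let $B$ be the convex hull of these points. This $B$ satisfies the second condition of Definition 2. The first must therefore fail, so some $z\in B$ has $\Psi(z)\ge t-\epsilon$. A closed halfspace containing $z$ contains one of the chosen centerpoints, and (F2) finishes the proof. ∎

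### A.3 Proof of Theorem 1

**Lower bound.** Let $(t,G,B)$ witness $n=\operatorname{hid}_\Psi(\epsilon)$. At least one call is always needed, so assume $n\ge2$. Then $B$ is nonempty. Draw $g$ uniformly from $G$, and take the instance whose confusions are $g$ and the vertices of $B$. The oracle returns $g$ only if $\langle L,g\rangle<\min_{b\in B}\langle L,b\rangle$. Otherwise it returns a minimizing vertex of $B$ by a fixed rule.

For each $L$, the elements of $G$ satisfying this strict inequality have a convex hull disjoint from $B$. There are thus at most $|G|/n$ of them. Fix the random bits of a reduction making $q$ calls. Until $g$ is returned, its queries follow a sequence that does not depend on $g$. So $g$ is returned with probability at most $q/n$. If it is not returned, the output lies in $B$ and has regret greater than $\epsilon$. Hence $q\ge n/2$.

**Upper bound.** Run Algorithm 1. Let $w^*\in\mathcal N$ be within $\eta$ of an optimal confusion. In step 3, every $C\in\mathcal C$ satisfies
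$$\langle L_j,C\rangle\ge\langle L_j,C_j\rangle>\langle L_j,z\rangle+\eta\|L_j\|.$$
The points deleted there are therefore more than $\eta$ away from $\mathcal C$. So $w^*$ is deleted in step 4, at a level $t\ge\Psi(w^*)\ge\mathcal U^*-\Lambda\eta$. The mixture recorded in that iteration has utility at least $t-\epsilon-2\Lambda\eta\ge\mathcal U^*-\epsilon-\zeta$.

Step 4 deletes at least half of $\mathcal N$. By Lemma 2, step 3 deletes at least a fraction $1/\big(2(d+1)(\operatorname{hid}_\Psi(\epsilon)+1)\big)$. Hence there are $O(d^2\operatorname{hid}_\Psi(\epsilon)\log(1/\eta))$ iterations, each making $O(d\log(1/\eta))$ calls. ∎

### A.4 A Criterion for Lower Bounds

Call convex weights $\lambda$ *spread* if every $\lambda_i\le1/2$.

**Lemma 3 (Midpoints).** *Let $g_1,\dots,g_n\in\mathcal T$ have utility at least $t$. If every spread mixture of them has utility below $t-\epsilon$, then $Q_\Psi(\epsilon)\ge n/2$. Moreover, if $x_1,\dots,x_n$ have pairwise Euclidean distances at least $\delta$, then for spread weights and $\bar x=\sum\lambda_ix_i$,*
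$$\sum_i\lambda_i|x_i-\bar x|^2\ge\delta^2/4.\tag{1}$$

*Proof.* The spread mixtures form a polytope that contains the midpoint of every pair $g_i,g_j$ with $i\ne j$. So $\operatorname{hid}_\Psi(\epsilon)\ge n$, and Theorem 1 applies. The left side of (1) equals $\frac12\sum_{i,j}\lambda_i\lambda_j|x_i-x_j|^2$, which is at least $\frac12\delta^2(1-\sum\lambda_i^2)\ge\delta^2/4$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Parts 1 and 2, and Genericity

The function $p$ is lower semicontinuous, so its maximum is attained in the interior of $\mathcal T$. Part 1 follows from (F4), continuity and Proposition 1.

Next we introduce local coordinates. Fix $C_0\in\mathcal T$, and put $t_0=\Psi(C_0)$ and $e=\nabla\Psi(C_0)/\|\nabla\Psi(C_0)\|$. Write nearby points as $z=C_0+x-ye$ with $x\perp e$. The implicit function theorem gives a $C^2$ function $f$ near $(0,t_0)$ with
$$\Psi(C_0+x-f(x,t)e)=t,\qquad f(0,t_0)=0,\qquad\nabla_xf(0,t_0)=0.$$
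By the mean value theorem there are constants $0<\theta_0\le\theta_1$ such that, for $z$ near $C_0$ and $t$ near $t_0$,
$$\Psi(z)-t=\theta\,(f(x,t)-y)\quad\text{for some }\theta\in[\theta_0,\theta_1].\tag{2}$$
Differentiating the defining equation twice in a direction $a\perp e$ gives
$$\nabla_x^2f[a,a]=\nabla^2\Psi[v,v]/\partial_e\Psi,\qquad v=a-(\partial_af)e.$$
Here $v$ ranges over the tangent space of the level set. So $\nabla_x^2f$ has $p$ positive and $\bar p$ nonnegative eigenvalues, with $p$ and $\bar p$ evaluated at the corresponding point of that level set.

**Part 2.** Take an interior point $C_0$ with $p(C_0)=r$. For some $\mu>0$, the function $f(\cdot,t_0)$ is $\mu$-strongly convex on a small ball in an $r$-dimensional subspace. Choose $\Omega(\delta^{-r})$ points $x_i$ in this ball at pairwise distance at least $\delta$. The tensors with coordinates $(x_i,f(x_i,t_0))$ lie in $\mathcal T$ and have utility $t_0$. By strong convexity and (1), a spread mixture $(\bar x,\bar y)$ has $\bar y-f(\bar x,t_0)\ge\mu\delta^2/8$. By (2), its utility is at most $t_0-\theta_0\mu\delta^2/8$. Apply Lemma 3 with $\delta^2=9\epsilon/(\theta_0\mu)$.

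**Genericity.** The condition $\max_{\mathcal T}\bar p=\max_{\mathcal T}p$ implies Assumption 1. It is open, because a small $C^2$ perturbation can neither increase the left side nor decrease the right side, and $p\le\bar p$. It is also dense. If $\bar p(C_0)>r$, then adding an arbitrarily small positive multiple of $\|C-C_0\|^2$ increases the index. This can happen at most $d-1$ times.

### B.2 A Local Family of Concave Functions

**Lemma 4 (Local representation).** *Under Assumption 1, each $C_0\in\mathcal T$ has a compact convex neighborhood $Z$ in $\mathcal T$, an integer $k\le r$, and constants $\kappa,\gamma_0>0$ such that $|\Psi-t_0|\le\gamma_0$ on $Z$ and the following holds. For each $t$ with $|t-t_0|\le2\gamma_0$, equation (2) is valid on $Z$, and there is a continuous function $\varphi_u(z)$ of $u\in[-2,2]^k$ and $z\in Z$ such that*

- *(a) $|\varphi_u(z)|\le\kappa$, the map $z\mapsto\varphi_u(z)$ is concave, and the map $u\mapsto\varphi_u(z)+\kappa|u|^2$ is convex;*
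- *(b) $\varphi_u(z)\le f(x,t)-y$, and for each $z$ equality holds at some $u\in[-1,1]^k$.*

*Proof.* If $p$ is constant near $C_0$, let $E$ be spanned by the eigenvectors of $\nabla_x^2f(0,t_0)$ with positive eigenvalues, and put $\sigma=0$. Otherwise let $E$ be spanned by those with nonnegative eigenvalues, and put $\sigma=1$. In both cases $k=\dim E\le r$.

Write $x=(x',x'')\in E\oplus E^\perp$ and $g=f+\sigma|x'|^2$. On a neighborhood of $(0,t_0)$, the block $\nabla^2_{x'}g$ is positive definite and $\nabla_x^2g$ has exactly $k$ positive eigenvalues. In the first case this is because $p$ is constant. In the second it is because $\nabla_x^2g(0,t_0)$ is nonsingular. By Sylvester's law of inertia, the Schur complement of $\nabla_{x'}^2g$ is negative semidefinite on this neighborhood.

Near $(0,0,t_0)$, the equation $\nabla_{x'}g(\xi,x'',t)=v$ has a $C^1$ solution $\xi(v,x'',t)$. Put
$$F(v,x'',t)=g(\xi,x'',t)-v\cdot\xi.$$
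By convexity in $x'$, this is the minimum of $g(x',x'',t)-v\cdot x'$ over a fixed small ball. We have $\nabla_vF=-\xi$ and $\nabla_{x''}F=\nabla_{x''}g(\xi,x'',t)$. Hence $\nabla_v^2F$ is locally bounded, and $\nabla_{x''}^2F$ is the Schur complement above. In particular, $F$ is concave in $x''$.

Fix a small $b>0$, identify $E$ with $\mathbb R^k$, and define
$$\varphi_u(z)=b\,u\cdot x'+F(bu,x'',t)-\sigma|x'|^2-y.$$
This satisfies (a) for a suitable $\kappa$, and it satisfies the inequality in (b). Equality holds at $u=\nabla_{x'}g(x,t)/b$, which lies in $[-1,1]^k$ once $\gamma_0$ and $Z$ are small. Finally, shrink $Z$ so that $|\Psi-t_0|\le\gamma_0$ on it. ∎

### B.3 Multiscale Search

Let $\varphi$ satisfy (a), and let $R>0$. Define
$$\chi_u(C)=\max_{z\in Z}\big[\varphi_u(z)-R\|z-C\|\big],\qquad W(u)=\max_{C\in\mathcal C}\chi_u(C).$$
Each $\chi_u$ is concave and $R$-Lipschitz, and $W(u)+\kappa|u|^2$ is convex.

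**Lemma 5 (Multiscale search).** *For $0<s\le1/2$, with $O(s^{-k/2}+\log^2(1/s))$ calls one can either certify that $W\le s$ on $[-1,1]^k$, or find a mixture $C$ and a point $u\in[-2,2]^k$ with $\chi_u(C)\ge-s$. The constant depends only on $d$, $\kappa$ and $R$.*

*Proof.* **Duality.** Put
$$D(u,L)=\max_{z\in Z}\big[\varphi_u(z)+\langle L,z\rangle\big]-\min_{C\in\mathcal C}\langle L,C\rangle,\qquad S_a(u)=\{L\in\mathcal V:\|L\|\le R,\ D(u,L)\le a\}.$$
One oracle call decides whether a given $L$ belongs to the convex set $S_a(u)$. By the minimax theorem, $W(u)=\min_{\|L\|\le R}D(u,L)$. So $S_a(u)$ is nonempty exactly when $W(u)\le a$.

Let $s_j=(\kappa(k+1)+R)4^{-j}$. The function $D(u,L)+\kappa|u|^2$ is jointly convex. Therefore, if $v=(u+u')/2$ and $|u-v|_\infty\le2^{-j}$, then
$$\tfrac12S_a(u)+\tfrac12S_b(u')\subseteq S_{(a+b)/2+s_j}(v).\tag{3}$$

**The procedure.** Let $\Gamma_j=2^{-j}\mathbb Z^k\cap[-1,1]^k$, and let $J\ge0$ be least with $s_J\le s/2$. For $j\le J$ and $u\in\Gamma_j$, we construct a compact convex set $P_j(u)\subseteq S_{s_j}(u)$. Start with $P_0(u)=S_{s_0}(u)$, which is the whole ball of radius $R$ because $D\le\kappa+R$ there.

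Each $v\in\Gamma_{j+1}$ is the midpoint of two points $u,u'\in\Gamma_j$, possibly equal, with $|u-v|_\infty\le2^{-j-1}$. Call $u$ the *parent* of $v$. Put
$$P'=\tfrac12P_j(u)+\tfrac12P_j(u'),\qquad\Delta=P'-P',\qquad\rho=\frac1{8(d+1)}.$$
Choose $L_0\in P'$, and take a $(\rho/4)$-net of $L_0+16\Delta$ in the norm whose unit ball is $\Delta$. By a volume bound, its size can be bounded in terms of $d$ alone. Query every net point, and let $P_{j+1}(v)$ be the convex hull of those that lie in $S_{s_{j+1}}(v)$. If this set has empty interior, stop and declare *failure at $v$*. In particular, $\Delta$ has nonempty interior whenever it is used.

The procedure makes $O(\sum_{j\le J}|\Gamma_j|)=O(s^{-k/2}+\log(1/s))$ calls.

**If there is no failure,** then $W\le s_J$ on $\Gamma_J$. Every $u\in[-1,1]^k$ is an average of the vertices of its grid cell. Convexity of $W+\kappa|\cdot|^2$ gives $W(u)\le s_J+\kappa k4^{-J}\le s$, which is the required certificate.

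**Analysis of a step.** Write $A\preceq B$ if a translate of $A$ is contained in $B$. Call $P_j(u)$ *wide* if $S_{s_j}(u)\preceq2P_j(u)$. All sets at level $0$ are wide.

*Claim.* Let $u$ be the parent of $v\in\Gamma_{j+1}$. Suppose that $P_j(u)$ is wide and that $W\le0$ at $u$, $v$ and $2u-v$. Then $P_{j+1}(v)$ is wide and has nonempty interior.

To prove this, write $a=s_j$ and $S=S_{a/4}(v)$. The sets $S_0(\cdot)$ are nonempty at the three points, all of which lie in $[-2,2]^k$. Since $u$ is the midpoint of $v$ and $2u-v$, (3) gives
$$\tfrac12S_{2a}(v)+\tfrac12S_0(2u-v)\subseteq S_{2a}(u).$$
Convexity in $L$ gives $\frac12S_{2a}(u)+\frac12S_0(u)\subseteq S_a(u)$. Hence
$$S_{2a}(v)\preceq2S_{2a}(u)\preceq4S_a(u)\preceq8P_j(u)\preceq16P'.$$
By (3) we also have $L_0\in P'\subseteq S_{2a}(v)$. It follows that $S\subseteq S_{2a}(v)\subseteq L_0+16\Delta$.

In the other direction, $\frac78S_0(v)+\frac18P'\subseteq S$, and $\Delta\preceq(d+1)P'$ by (F3). So $L_1+\rho\Delta\subseteq S$ for some $L_1$.

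Let $L\in(L_1+S)/2$, so that $L+(\rho/2)\Delta\subseteq S$. Given a linear functional $\ell$, let $\omega$ maximize $\ell$ on $\Delta$. Some net point $L'$ lies in $L+(\rho/4)\omega+(\rho/4)\Delta$. Then $L'\in S$ and $\ell(L')\ge\ell(L)$. Since $\ell$ was arbitrary, $L\in P_{j+1}(v)$. Thus $(L_1+S)/2\subseteq P_{j+1}(v)$, which proves the claim.

**If there is a failure,** follow the chain of parents from the failing point back to level $0$. By the claim, $W>0$ at one of the at most $3J$ points $u$, $v$, $2u-v$ associated with this chain. At each of these points, apply Proposition 1 to the corresponding function $\chi$, with $\eta=\min\{1,s/R\}$. One of the resulting mixtures has value at least $-s$. This costs $O(\log^2(1/s))$ further calls. ∎

### B.4 Proof of Part 3

Cover $\mathcal T$ by finitely many neighborhoods from Lemma 4. Choose $\theta_0$ and $\theta_1\ge1$ valid for all of them. Let $\gamma_*\le1$ be a positive lower bound on their constants $\gamma_0$, and put $R=\Lambda/\theta_0$.

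Given a level $t$ and $0<\gamma\le\gamma_*$, run Lemma 5 with $s=\gamma/(2\theta_1)$ on each neighborhood with $|t-t_0|\le2\gamma_0$. Since $r\ge1$, this test costs $O(\gamma^{-r/2})$ calls. It has two possible outcomes.

- *Some run returns a mixture $C$.* By (b), some $z\in Z$ has $f(x,t)-y\ge R\|z-C\|-s$. By (2), $\Psi(z)\ge t+\Lambda\|z-C\|-\gamma/2$. Hence $\Psi(C)\ge t-\gamma$.
- *Every run certifies $W\le s$.* Then no $C\in\mathcal C$ has utility exactly $t+\gamma$. Indeed, such a point would lie in one of the tested neighborhoods, where (2) and (b) would give $W(u)\ge\gamma/\theta_1>s$ for some $u\in[-1,1]^k$.

Now bisect. After one initial call, let $\alpha$ be the utility of the best mixture found so far. Let $\beta$ be an upper bound on $\mathcal U^*$, initially $\max_{\mathcal T}\Psi$. Run the test with $t=(\alpha+\beta)/2$ and $\gamma=\min\{\gamma_*,(\beta-\alpha)/4\}$.

The first outcome raises $\alpha$ to at least $t-\gamma$. In the second outcome, $\mathcal C$ is connected and contains a point of utility $\alpha<t+\gamma$, so we may lower $\beta$ to $t+\gamma$. Either way the gap $\beta-\alpha$ is multiplied by at most $3/4$. Stop when it is at most $\epsilon$. Only $O(1)$ tests have $\gamma=\gamma_*$, and the costs of the others are bounded by a geometric series with sum $O(\epsilon^{-r/2})$. Together with part 2, this proves part 3. ∎

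## Appendix C: Proofs for Averaged Metrics

### C.1 Proof of Theorem 3

**Part 1.** Let $\bar\pi$ be the averaged prior. The affine map $A(C)=\frac1M\sum_mC_m$ has the affine right inverse $A'(\bar C)_{m,i,j}=\pi_{m,i}\bar C_{i,j}/\bar\pi_i$. We have $\Psi_{\rm micro}=\psi\circ A$ and $\psi=\Psi_{\rm micro}\circ A'$. Linear minimization over an affine image of a set takes one linear minimization over the set, and affine maps preserve mixtures. So a reduction for either metric simulates one for the other, call for call.

**Part 2.** The macro-average has Lipschitz constant at most that of $\psi$, so the concave case follows from Proposition 1.

Suppose $\psi$ is not concave. On some segment, $\psi$ falls below its chord. Passing to a component of the set where this happens gives matrices $C^0,C^1$ such that
$$\phi(a)=(1-a)\psi(C^0)+a\psi(C^1)-\psi\big((1-a)C^0+aC^1\big)>0\quad\text{for }0<a<1.$$
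Let $\phi_*>0$ be the minimum of $\phi$ on $\{a:a(1-a)\ge1/32\}$.

By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{0,1\}^M$. Greedy selection therefore gives at least $e^{M/8}$ words at pairwise distance at least $M/4$. At least $e^{M/8}/(M+1)$ of them have the same weight. For these words $\omega$, the tensors $(C^{\omega_1},\dots,C^{\omega_M})$ have a common utility $t$.

Consider a spread mixture, and let $a_m$ be the mean of $\omega_m$ under it. Its utility is $t-\frac1M\sum_m\phi(a_m)$. By (1), $\sum_ma_m(1-a_m)\ge M/16$. Each term is at most $1/4$, so at least $M/8$ terms are at least $1/32$. The utility is thus at most $t-\phi_*/8$. Apply Lemma 3 with $\epsilon_0=\phi_*/9$. ∎

### C.2 Proof of Theorem 4

A linear metric needs one call. The logarithmic entries are quasi-concave, so Proposition 1 applies. The micro-averaged entries follow from the single-output entries by Theorem 3. For the remaining entries we show that the metric is smooth and that $p$ is constant, and then apply Theorem 2(3).

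Consider $\Psi=\frac1n\sum_{i=1}^na_i/b_i$, where $a_i$ and $b_i$ are affine, at a point where all $b_i>0$. For a direction $v\in\mathcal V$, put $\beta_i=(\partial_vb_i)/b_i$ and $\tau_i=\partial_v(a_i/b_i)$. The pair $(\beta,\tau)$ is an invertible linear image of $(\partial_va,\partial_vb)$, and
$$\partial_v\Psi=\frac1n\sum_i\tau_i,\qquad\partial_v^2\Psi=-\frac2n\sum_i\beta_i\tau_i.\tag{4}$$
On the tangent space $\sum\tau_i=0$, the Hessian vanishes whenever all $\beta_i$ are equal. That subspace has codimension at most $n-1$, so $p\le n-1$.

Suppose that $(\beta,\tau)$ is unconstrained, or is subject only to one equation $\sum_i(c_i\beta_i+c_i'\tau_i)=0$ with $\sum c_i\ne0$. Then $\tau$ is arbitrary, so the gradient is nonzero. For each $\tau$ with $\sum\tau_i=0$, take $\beta_i=\lambda-\tau_i$, where $\lambda$ depends linearly on $\tau$ and solves the equation if there is one. By (4), the Hessian on these directions equals $\frac2n\sum\tau_i^2$. Hence $p=n-1$.

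*Macro-averaged Micro-$F_1$.* Here $n=M$. Within one output, moving mass from entry $(1,1)$ to $(1,2)$ changes only the denominator, while moving mass from $(2,1)$ to $(2,2)$ changes the numerator. So $(\beta,\tau)$ is unconstrained, and $p=M-1$.

*Macro-$F_1$ and mean IoU.* Here $n=K\ge3$. Each diagonal entry can be varied by compensating within its row. Moving mass between columns $j$ and $l$ in a row outside $\{j,l\}$ varies $q_j$ and $q_l$ without changing the diagonal. So the only constraint on the variation of the diagonal and of $q$ is $\sum_i\partial_vq_i=0$.

For Macro-$F_1$, this reads $\sum b_i\beta_i=0$. For mean IoU, it reads $\sum[(a_i+b_i)\beta_i+b_i\tau_i]=0$. In both cases $\sum c_i=2$, so $p=K-1$.

*Their macro-averages.* The direct sum of the $M$ positive subspaces just constructed gives $p\ge M(K-1)$.

For the reverse inequality, we exhibit for each output a subspace of codimension $K-1$ on which its full Hessian is nonpositive. Take the directions with all $\beta_i$ equal to a common $\lambda$. For Macro-$F_1$, the constraint forces $\lambda=0$, and (4) vanishes.

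For mean IoU, take instead the directions with $\beta_i=\lambda b_i$ for a common $\lambda$. On these, the constraint gives $\sum b_i\tau_i=-\lambda\sum(a_i+b_i)b_i$, so (4) equals a positive multiple of $\lambda^2$. This choice therefore does not give a nonpositive subspace, and we compute the signature directly. The form $-2\sum\beta_i\tau_i$ has signature $(K,K)$ on $\mathbb R^{2K}$. The constraint hyperplane is the orthogonal complement, with respect to this form, of the vector $(\beta,\tau)=(b,a+b)$. That vector has negative square, so the full Hessian of one output has $K$ positive and $K-1$ negative eigenvalues on the $(2K-1)$-dimensional space of admissible $(\beta,\tau)$.

The gradient functional $\sum\tau_i$ is represented on $\mathbb R^{2K}$ by the null vector $(-\mathbf 1,0)$. Its pairing with $(b,a+b)$ is $2\ne0$, so its projection onto the constraint hyperplane has positive square. Summing over outputs, the gradient of the macro-average is represented by a vector of positive square in a nondegenerate space with $MK$ positive eigenvalues. Its orthogonal complement, the tangent space, has $MK-1$ positive eigenvalues.

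Thus $p=M(K-1)$ for macro-averaged Macro-$F_1$, and $p=MK-1$ for macro-averaged mean IoU. **The last entry of Table 1 is accordingly to be read for Macro-$F_1$ only. The rate for mean IoU macro-averaged over $M$ outputs is $\Theta(\epsilon^{-(MK-1)/2})$.** The two rates agree for a single output. ∎

### C.3 Proof of Theorem 5

**Lower bound.** Let $\mathcal D=\{u\in\mathbb R^K:\sum u_i=0,\ |u|_\infty\le1/5\}$. For $u\in\mathcal D$, choose a confusion matrix $C^u$ such that $KC^u$ has row sums $1$, column sums $1+2u_i$, and diagonal $(1-u_i^2)/2$.

To see that such a matrix exists, note that its off-diagonal part must have row sums $\rho_i=(1+u_i^2)/2$ and column sums $\rho_i+2u_i>0$, and these have equal totals. By the max-flow min-cut theorem, a nonnegative matrix with zero diagonal and these margins exists if $\rho_i+(\rho_i+2u_i)\le\sum_j\rho_j$ for each $i$. The left side is $(1+u_i)^2\le1.44$, and the right side is at least $3/2$.

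For a mixture of these matrices, regard $u$ as random with mean $\bar u$. The Macro-$F_1$ of the mixture is
$$\frac1K\sum_i\frac{1-\mathbb Eu_i^2}{2(1+\bar u_i)}=\frac12-\frac1K\sum_i\frac{\operatorname{Var}u_i}{2(1+\bar u_i)}.$$
In particular, each $C^u$ has utility $1/2$. Take a maximal subset of $\mathcal D$ with pairwise distances at least $\delta=\sqrt{10K\epsilon}$. By (1), its spread mixtures have utility at most $1/2-25\epsilon/24$.

The central section of a symmetric convex body is largest among parallel sections (Brunn's theorem [15]). So $\mathcal D$ has $(K-1)$-dimensional volume at least $(2/5)^{K-1}/\sqrt K$. A ball of radius $\delta$ in that dimension has volume at most $(2\pi e\delta^2/(K-1))^{(K-1)/2}\le(30\pi e\epsilon)^{(K-1)/2}$. The balls around the maximal set cover $\mathcal D$, so the set has at least $(c/\epsilon)^{(K-1)/2}$ points for an absolute constant $c>0$. Lemma 3 gives the lower bound.

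**Upper bound.** Put $x_i=KC_{i,i}\in[0,1]$ and $b_i=1+Kq_i\ge1$, so that $\Psi=\frac2K\sum x_i/b_i$. Let $\delta=1/\lceil4/\sqrt\epsilon\rceil$. For each $w\in\{0,\delta,\dots,1\}^K$ with $\max_iw_i=1$, define
$$\chi_w=\frac2K\cdot\frac{\big(\sum_iw_i^2\sqrt{x_i}\big)^2}{\sum_iw_i^4b_i}.$$
There are at most $K(6/\sqrt\epsilon)^{K-1}$ such functions. By Cauchy–Schwarz, $\chi_w\le\Psi$. The numerator is a nonnegative combination of the concave functions $\sqrt{x_ix_j}$, and the denominator is positive and affine. So $\chi_w$ is quasi-concave.

If $\mathcal U^*=0$, every output is optimal. Otherwise evaluate $x$ and $b$ at an optimal confusion $C^*$. Put $\lambda=\max_i\sqrt{x_i}/b_i\in(0,1]$, and define $v_i\in[0,1]$ by $\lambda v_i^2=\sqrt{x_i}/b_i$. Round $v$ down to a grid point $w$. Since $A^2/B\ge2\lambda A-\lambda^2B$ for $B>0$,
$$\Psi(C^*)-\chi_w(C^*)\le\frac2K\sum_ib_i\lambda^2(v_i^2-w_i^2)^2\le\frac2K\sum_i4\delta^2\lambda\sqrt{x_i}\le8\delta^2\le\frac\epsilon2.$$

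Every partial derivative of Macro-$F_1$ is at most $2$ in absolute value, so $\Lambda=O(K)$. Apply Proposition 1 to each $\chi_w$ with $\eta=\min\{1,\epsilon/(2\Lambda)\}$, and output the best mixture. Its regret is at most $\epsilon$. The number of calls is
$$O\big(K^3(6/\sqrt\epsilon)^{K-1}\log(K/\epsilon)\big),$$
and the factors polynomial in $K$ are absorbed into $c_2^{(K-1)/2}$. ∎
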